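\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\title{Closed-form expected NPVs of double barrier strategies for spectrally negative L\'evy-type processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\maketitle

\begin{abstract}
We compute the expected net present values (NPVs) of dividends and capital injections under a double barrier strategy when the drift, the volatility and the jump measure all depend on the current surplus. Jumps are downward, and large jumps are integrable. We assume that the characteristics are continuous, that they allow upward motion at every level, and that they satisfy a Lipschitz condition near the zeros of the volatility. The volatility may vanish identically and the jumps may have infinite variation. The NPVs are expressed through a bivariate $q$-scale kernel, which we construct from the characteristics as the unique solution of a Volterra equation. The formula contains Zhu's formula for regular diffusions and that of Avram, Palmowski and Pistorius for spectrally negative L\'evy processes. The Lipschitz condition cannot be replaced by a H\"older condition of any order below one. For diffusions, we also compute the NPVs when the coefficients depend on the uncontrolled surplus instead of the controlled one, and show that the two answers can differ.
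\end{abstract}

\section{Introduction}

A double barrier strategy pays out all surplus above a level $a>0$ and injects just enough capital to keep the surplus non-negative. Its expected NPV is known in closed form for two basic classes of one-dimensional models. For spectrally negative L\'evy processes (SNLPs), Avram, Palmowski and Pistorius \cite{APP07} expressed it through $q$-scale functions. For regular diffusions on the real line, Zhu \cite{Zhu22} expressed it through a bivariate $q$-scale function; earlier treatments by differential equations include \cite{SLG84,YW12,Fer19}. The first class has jumps but no state dependence, and the second has state dependence but no jumps. This paper allows both.

There is already a substantial theory of scale functions without spatial homogeneity. Czarna, P\'erez, Rolski and Yamazaki \cite{CPRY19} use Volterra equations to treat an SNLP with a monotone level-dependent drift. Noba \cite{Nob20} defines two-variable scale functions for standard processes without positive jumps by means of excursion measures, and obtains exit identities and killed resolvents. In \cite{Nob23} he computes these functions for space-time changes of SNLPs, and \cite{NP26} treats SNLPs killed by additive functionals. The survey \cite{AGV20} points out that identities of this kind carry over to spectrally negative Markov processes, where the scale functions are much harder to compute. The shape of the answer can therefore be anticipated. To prove it, one must construct the scale functions from the characteristics, show that they are differentiable at every barrier level, and connect them with the two reflection terms. To our knowledge this has not been done for a general state-dependent jump measure.

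Under Assumptions \ref{A1}--\ref{A3} below, our main result, Theorem \ref{T1}, gives the expected NPV as
\[
V^a(x)=\varphi H(x)+\frac{1-\varphi H'(a)}{Z'(a)}\,Z(x),\qquad 0\le x\le a .
\]
Here $\varphi$ is the unit cost of capital, and $Z$ and $H$ are integrals of one kernel $W(x,dy)$ that does not depend on $a$. The kernel is given by an explicit series when the volatility is positive, and by a limit of such series in general. The assumptions admit jump diffusions with continuous characteristics and positive volatility, pure-jump stable-like processes with a Lipschitz index in $(1,2)$, and square-root diffusions with positive drift at zero. We also determine the joint law of the surplus, the dividends and the injections.

The difficult case is that of vanishing volatility, where the Volterra equation for the kernel is no longer of the second kind. We handle it by a maximum principle for the derivative of a test function. This principle is a state-dependent form of the Wiener--Hopf factorization of an SNLP. In the L\'evy case, renewal equations involving the twice integrated jump measure appear in \cite{CKS11}. The link with the controlled process is a discounted version of the basic adjoint relation of Harrison and Williams \cite{HW87}.

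Section \ref{sec2} sets up the model and the strategy. Section \ref{sec3} constructs the kernel, proves the formula and characterizes the best barrier level. It ends with a second formula, for diffusions whose coefficients do not respond to the control. Section \ref{sec4} recovers the known cases and solves a pure-jump example in power series.

\section{Preliminaries}\label{sec2}

\subsection{Bivariate \textit{q}-scale kernels for L\'evy-type processes}

Fix $q>0$. At level $y\ge0$ the surplus has mean drift $\mu(y)$ and volatility $\sigma(y)\ge0$, and it suffers claims of size $z>0$ at rate $\nu(y,dz)$. Its generator is
\[
\cG f(y)=\tfrac12\sigma^2(y)f''(y)+\mu(y)f'(y)+\int_0^\infty[f(y-z)-f(y)+zf'(y)]\,\nu(y,dz).
\]
A function $f\in C^2[0,a]$ is always continued by $f(y)=f(0)+f'(0)y$ for $y<0$. We write
\begin{gather*}
\bar\nu(y,v)=\nu(y,(v,\infty)),\qquad K(y,u)=\int_u^\infty\bar\nu(y,v)\,dv=\int_0^\infty(z-u)^+\nu(y,dz),\\
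\psi_y(\theta)=\tfrac12\sigma^2(y)\theta^2+\mu(y)\theta+\int_0^\infty(e^{-\theta z}-1+\theta z)\,\nu(y,dz).
\end{gather*}
The following assumptions hold throughout, except in Remark \ref{Rsharp} and Section \ref{secexo}.

\begin{assumption}[Continuity]\label{A1}
The functions $\mu$ and $\sigma$ are continuous on $[0,\infty)$. The measures $(z\wedge z^2)\nu(y,dz)$ on $(0,\infty)$ are finite and weakly continuous in $y$.
\end{assumption}

\begin{assumption}[Upward motion]\label{A2}
If $\sigma(y)=0$, then $\mu(y)+\int_0^\infty z\,\nu(y,dz)\in(0,\infty]$.
\end{assumption}

\begin{assumption}[Regularity at the zeros of $\sigma$]\label{A3}
Each zero of $\sigma$ has a neighbourhood $I$ in $[0,\infty)$ on which $\nu$ is a sum $\nu_1+\nu_2$ of non-negative kernels, where $\sup_{y\in I}\int z\,\nu_2(y,dz)<\infty$ and, for some $L<\infty$,
\begin{equation}\label{lip}
\tfrac12|\sigma^2(y)-\sigma^2(y')|+\int_0^1|K_1(y,u)-K_1(y',u)|\,du\le L|y-y'|,\qquad y,y'\in I.
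\end{equation}
Here $K_1(y,u)=\int(z-u)^+\nu_1(y,dz)$.
\end{assumption}

\begin{remark}
Assumption \ref{A2} says that the L\'evy process with exponent $\psi_y$ is not the negative of a subordinator. Assumptions \ref{A2} and \ref{A3} are void when $\sigma>0$. If $\sigma^2$ is locally Lipschitz, Assumption \ref{A3} holds in each of the following cases.
\begin{enumerate}
\item $\nu$ does not depend on $y$, or $\int z\,\nu(y,dz)$ is locally bounded.
\item $\nu(y,dz)=c(y)z^{-1-\alpha(y)}dz$, with $c\ge0$ and $\alpha\in(1,2)$ locally Lipschitz.
\item $\nu(y,\cdot)$ is the image on $(0,\infty)$ of a fixed measure $n$ under $j(y,\cdot)\ge0$, and $y\mapsto j(y,\cdot)\in L^2(n)$ is locally Lipschitz. Indeed, with $\nu_1=\nu$, the integral in \eqref{lip} is at most $\frac12\int|j(y,\cdot)^2-j(y',\cdot)^2|\,dn$.
\end{enumerate}
\end{remark}

By Assumption \ref{A1}, the quantities $\psi_y(\theta)$, $K(y,u)$ for $u>0$, and $\int_0^aK(y,u)\,du$ are continuous in $y$. Since $K$ is monotone and continuous in $u$, it is jointly continuous on $[0,\infty)\times(0,\infty)$. By Scheff\'e's lemma, $y\mapsto K(y,\cdot)$ is continuous into $L^1(0,a)$ for every $a$. Set
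\[
\kappa(y,s)=K(y,y-s)+\mu(y)-q(y-s),\qquad 0\le s\le y .
\]
This function is bounded below on bounded sets. Since $K(y,y)=\sup_nK(y,y+1/n)$, the map $y\mapsto\kappa(y,0)\in(-\infty,\infty]$ is lower semicontinuous on $[0,\infty)$.

Let $\cH_a=\{h\in C^1[0,a]:h(0)=0\}$. For $h\in\cH_a$ put $\bar h(y)=\int_0^yh(s)\,ds$, extend $h$ and $\bar h$ by zero to the left, and define $\cL h=(\cG-q)\bar h$. Taylor's formula and Fubini's theorem give
\begin{align}
\cL h(y)&=\tfrac12\sigma^2(y)h'(y)+\int_0^y\kappa(y,s)h'(s)\,ds\label{L1}\\
&=\tfrac12\sigma^2(y)h'(y)+\int_0^\infty[h(y)-h(y-v)]\bar\nu(y,v)\,dv+\mu(y)h(y)-q\bar h(y).\label{L2}
\end{align}
In particular $\cL h\in C[0,a]$, and $\cL h(y)$ involves only the values of $h$ on $[0,y]$ when $y>0$.

For $x>0$, the \emph{scale equation} for a finite signed measure $m$ on $(0,x]$ is
\begin{equation}\label{vol}
\tfrac12\sigma^2(s)\,m(ds)+\Big(\int_{(s,x]}\kappa(y,s)\,m(dy)\Big)ds=ds\qquad\text{on }(0,x].
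\end{equation}
By \eqref{L1} and Fubini's theorem, for any $a\ge x$ it is equivalent to
\begin{equation}\label{weak}
\int\cL h\,dm=h(x)\qquad\text{for all }h\in\cH_a .
\end{equation}
Proposition \ref{P1} will show that there is exactly one solution, which we denote by $W^1(x,dy)$. The \emph{bivariate $q$-scale kernel} is
\[
W(x,dy)=\int_0^xW^1(t,dy)\,dt,\qquad x\ge0,
\]
and we put
\begin{equation}\label{ZH}
Z(x)=1+q\int W(x,dy),\qquad H(x)=x+\int(qy-\mu(y))\,W(x,dy).
\end{equation}

\subsection{The expected NPVs under the bail-out setting}

A controlled surplus is a triple $(U,D,R)$ of adapted c\`adl\`ag processes, on some filtered probability space, such that
\begin{equation}\label{dyn}
U_t=U_0+Y_t-D_t+R_t\ge0,\qquad Y_t=\int_0^t\mu(U_s)\,ds+M_t .
\end{equation}
The dividends $D$ and the injections $R$ are non-decreasing and start at zero. The process $M$ is a local martingale starting at zero, without positive jumps. It satisfies $d\langle M^c\rangle_t=\sigma^2(U_t)\,dt$, and the jump measure of $-M$ has compensator $\nu(U_{t-},dz)\,dt$. Thus the coefficients are evaluated at the controlled surplus, as in \cite{SLG84}. For $U_0=x$ and a unit cost $\varphi>1$, the expected NPV is $V_D(x)-\varphi V_R(x)$, where
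\[
V_D(x)=\E_x\int_0^\infty e^{-qt}\,dD_t,\qquad V_R(x)=\E_x\int_0^\infty e^{-qt}\,dR_t .
\]

\subsection{Construction of the double barrier strategy}

For $U_0\in[0,a]$, a \emph{double barrier strategy at level $a>0$} is a controlled surplus with
\begin{equation}\label{sk}
0\le U\le a,\qquad\int_0^\infty1_{\{U_t<a\}}\,dD_t=\int_0^\infty1_{\{U_t>0\}}\,dR_t=0 .
\end{equation}
An initial surplus outside $[0,a]$ is first moved to the nearer endpoint by a lump sum, which is counted in the NPV. We write $V_D^a$, $V_R^a$ and $V^a=V_D^a-\varphi V_R^a$. Since $Y$ has no positive jumps, \eqref{sk} implies that $D$ is continuous and that $\Delta R_t=(U_{t-}+\Delta Y_t)^-$.

\begin{lemma}\label{Lex}
A double barrier strategy exists for every $a>0$ and $x\in[0,a]$.
\end{lemma}

\begin{proof}
Let $Y$ be the canonical process on the Skorokhod space. Define $(U,D,R)$ from $x+Y$ by the Skorokhod map on $[0,a]$. The map $Y\mapsto U$ is non-anticipating and $J_1$-continuous \cite{KLRS07}.

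By \cite[Theorem IX.2.31]{JS03}, there is a law under which $Y$ has prescribed characteristics if these are strongly majorized by a continuous deterministic function, give uniformly small mass to large jumps, and are continuous in the path. Continuity refers to the first characteristic, the modified second characteristic, and the integrals against the third of bounded continuous functions vanishing near zero.

For a continuous truncation function, Assumption \ref{A1} shows that each of these functionals has the form $\int_0^tF(U_s)\,ds$ with $F\in C[0,a]$. This gives continuity. Majorization by a multiple of $t$, and the condition on large jumps, follow from the boundedness of $\mu$, $\sigma$ and $\int(z\wedge z^2)\nu(\cdot,dz)$ on $[0,a]$.
\end{proof}

We do not assume uniqueness or the Markov property. The formulas below are proved for every solution of \eqref{dyn}--\eqref{sk}.

\section{Main results: the closed-form expected NPVs}\label{sec3}

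\subsection{Solution of the scale equation}

Fix $a>0$. The function
\[
\frac{\psi_y(\theta)-q}{\theta}=\tfrac12\sigma^2(y)\theta+\int_0^\infty(1-e^{-\theta v})\bar\nu(y,v)\,dv+\mu(y)-\frac q\theta
\]
is continuous in $y$ and increasing in $\theta$. Its limit as $\theta\to\infty$ is positive by Assumption \ref{A2}. By compactness we can fix $\theta,\eta>0$ such that it is at least $\eta$ for all $y\in[0,a]$. For $\vartheta\ge0$ write $\|g\|_\vartheta=\sup_ye^{-\vartheta y}|g(y)|$.

\begin{lemma}\label{Lmax}
Let $\varepsilon,\lambda\ge0$, $0<b\le a$, $h\in\cH_b$ and $g=\varepsilon h'+\cL h+\lambda h$. Then
\[
(\eta+\lambda)\|h^+\|_\theta\le\|g^+\|_\theta\qquad\text{and}\qquad(\eta+\lambda)\|h\|_\theta\le\|g\|_\theta .
\]
\end{lemma}

\begin{proof}
Suppose that $\|h^+\|_\theta$ is positive, and let it be attained at $y>0$. Then $h(y-v)\le e^{-\theta v}h(y)$ for all $v\ge0$. Hence $h'(y)\ge\theta h(y)$ and $\bar h(y)\le h(y)/\theta$. Inserting these three bounds in \eqref{L2} gives $g(y)\ge(\eta+\lambda)h(y)$. This proves the first inequality. Applying it to $h$ and $-h$ gives the second.
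\end{proof}

\begin{lemma}\label{Lser}
Let $\varepsilon\ge0$ be such that $\omega=\varepsilon+\frac12\sigma^2$ is positive on $[0,a]$. Then $h\mapsto\varepsilon h'+\cL h$ is a bijection from $\cH_a$ onto $C[0,a]$. Its inverse is $h(x)=\int_0^xg(y)w_\varepsilon(x,y)\,dy$, where, with $y_0=y$,
\begin{equation}\label{ser}
w_\varepsilon(x,y)=\frac1{\omega(y)}\Bigg[1+\sum_{n\ge1}(-1)^n\int_{y<y_1<\dots<y_n<x}\prod_{i=1}^n\frac{\kappa(y_i,y_{i-1})}{\omega(y_i)}\,dy_1\cdots dy_n\Bigg].
\end{equation}
The series converges absolutely in $L^1(0,x)$. Moreover, $w_\varepsilon(x,\cdot)\ge0$ a.e.\ and $\int_0^xw_\varepsilon(x,y)\,dy\le e^{\theta a}/\eta$.
\end{lemma}

\begin{proof}
By \eqref{L1}, the equation $\varepsilon h'+\cL h=g$ reads
\[
h'(y)+\int_0^y\frac{\kappa(y,s)}{\omega(y)}h'(s)\,ds=\frac{g(y)}{\omega(y)} .
\]
For $\|\cdot\|_\vartheta$, the operator with kernel $|\kappa(y,s)|/\omega(y)$ has norm at most
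\[
\sup_{y\le a}\frac1{\omega(y)}\int_0^ae^{-\vartheta u}\big(K(y,u)+|\mu(y)|+qu\big)\,du .
\]
By Dini's theorem this tends to zero as $\vartheta\to\infty$. So the Neumann series converges absolutely and gives the unique solution $h'\in C[0,a]$. Integrating it over $[0,x]$ yields \eqref{ser}. The last two claims follow from Lemma \ref{Lmax}, applied with $g\le0$ and with $g=1$.
\end{proof}

The next lemma is the main step when $\sigma$ has zeros.

\begin{lemma}\label{Luni}
If $m$ is a finite signed measure on $(0,a]$ and $\int\cL h\,dm=0$ for all $h\in\cH_a$, then $m=0$.
\end{lemma}

\begin{proof}
Suppose that $m\ne0$, and let $b>0$ be the largest point of its support. Choose $r\in(0,b)$ with $b-r\le1$ such that either $\sigma>0$ on $[r,b]$, or $[r,b]$ lies in a neighbourhood $I$ from Assumption \ref{A3}. Let $E$ be the space of continuous functions on $(-\infty,b]$ that vanish on $(-\infty,r]$, and let $E^1=E\cap C^1(-\infty,b]$. All the norms $\|\cdot\|_\vartheta$ are equivalent on $E$.

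Every $h\in E^1$ agrees on $[0,b]$ with an element of $\cH_a$, so $m$ annihilates $\cL E^1\subset E$. It suffices to show that $\cL E^1$ is dense in $E$. Then $m$ vanishes on $(r,b]$, contrary to the choice of $b$.

If $\sigma>0$ on $[r,b]$, the Neumann series of Lemma \ref{Lser}, taken on $[r,b]$, shows that $\cL E^1=E$. In the other case, put $\Lambda_y(du)=\frac12\sigma^2(y)\delta_0(du)+K_1(y,u)\,du$ on $[0,1]$. For $h\in E^1$ define $\cA h\in E$ by
\[
\cA h(y)=\int_{[0,1]}h'(y-u)\,\Lambda_y(du)=\tfrac12\sigma^2(y)h'(y)+\int_0^\infty[h(y)-h(y-v)]\bar\nu_1(y,v)\,dv
\]
for $y\in[r,b]$. By \eqref{L2} and the bound on $\nu_2$, there is a constant $C$ with $\|(\cL-\cA)h\|_0\le C\|h\|_0$. Fix $\lambda>\max(L,2C)$. At a positive maximum of $k\in E^1$ we have $k'\ge0$ and $\cA k\ge0$. Therefore
\begin{equation}\label{diss}
\lambda\|k\|_0\le\|\lambda k+\varepsilon k'+\cA k\|_0,\qquad k\in E^1,\ \varepsilon\ge0 .
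\end{equation}

\emph{Step 1: $\lambda+\cA$ has dense range.} Let $g\in E$ have Lipschitz constant $\ell$, and let $\varepsilon>0$. The Neumann series on $[r,b]$, now with kernel $\lambda+K_1(y,y-s)$, gives $h\in E^1$ with $\lambda h+\varepsilon h'+\cA h=g$. For $\delta>0$ put $k=h-h(\cdot-\delta)\in E^1$. Then
\[
(\lambda k+\varepsilon k'+\cA k)(y)=g(y)-g(y-\delta)-\int_{[0,1]}h'(y-\delta-u)\,(\Lambda_y-\Lambda_{y-\delta})(du),
\]
where the integral is absent if $y-\delta<r$. By \eqref{lip} and \eqref{diss}, $\lambda\|k\|_0\le\delta(\ell+L\|h'\|_0)$. Dividing by $\delta$ and letting $\delta\to0$ gives $\|h'\|_0\le\ell/(\lambda-L)$. Hence
\[
\|(\lambda+\cA)h-g\|_0\le\frac{\varepsilon\ell}{\lambda-L}.
\]
Since $\varepsilon$ is arbitrary and Lipschitz functions are dense in $E$, the range is dense.

\emph{Step 2: passage to $\cL$.} Let $T,B:E^1\to E$ be linear. If $T$ has dense range and $\|Bh\|\le\frac12\|Th\|$ for all $h$, then $T+B$ has dense range. To see this, given $g$, choose $h$ with $\|Th-g\|\le\frac15\|g\|$. Then $\|(T+B)h-g\|\le\frac45\|g\|$, and we can repeat the step on the remainder.

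Take first $T=\lambda+\cA$, $B=\cL-\cA$ and the norm $\|\cdot\|_0$. By \eqref{diss}, $\lambda+\cL$ has dense range. Next, Lemma \ref{Lmax} gives $\|(\lambda'+\cL)h\|_\theta\ge\eta\|h\|_\theta$ for every $\lambda'\ge0$. So the range stays dense as we lower $\lambda$ to zero in steps of size at most $\eta/2$.
\end{proof}

When $\sigma(0)=0$, equation \eqref{weak} cannot detect an atom at the origin. One additional inequality excludes such an atom.

\begin{lemma}\label{Latom}
Let $x\in(0,a]$ and $c\ge0$. Let $m$ be a finite non-negative measure on $[0,a]$ with
\[
\int\cL h\,dm=c\,h(x)\quad(h\in\cH_a),\qquad\int_{[0,a]}\kappa(y,0)\,m(dy)\le c .
\]
Then $m(\{0\})=0$.
\end{lemma}

\begin{proof}
By \eqref{L1}, the first condition makes $\sigma^2(s)\,m(ds)$ absolutely continuous on $[0,a]$. This settles the case $\sigma(0)>0$. The second condition settles the case $K(0,0)=\infty$. In the remaining case, Assumption \ref{A3} near zero and boundedness elsewhere give a constant $C$ with
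\[
\tfrac12\sigma^2(y)+\int_0^yK(y,u)\,du\le Cy,\qquad 0\le y\le a .
\]
Take $h_n\in\cH_a$ with $h_n'(s)=2n(1-ns)^+$. Then $\cL h_n(0)=0$, while $\cL h_n(y)\to\kappa(y,0)$ for $y>0$. Consider
\[
\tfrac12\sigma^2(y)h_n'(y)+\int_0^yK(y,y-s)h_n'(s)\,ds .
\]
For $y\le2/n$ this is at most $2nCy\le4C$. For $y>2/n$ it is at most $K(y,y/2)\le2C$. So the functions $\cL h_n$ are uniformly bounded. Since $h_n(x)\to1$, we obtain $\int_{(0,a]}\kappa(y,0)\,m(dy)=c$. Thus $\kappa(0,0)\,m(\{0\})\le0$, and $\kappa(0,0)>0$ by Assumption \ref{A2}.
\end{proof}

\begin{proposition}\label{P1}
For every $x>0$, equation \eqref{vol} has a unique solution $W^1(x,\cdot)$ among finite signed measures on $(0,x]$. It is non-negative and non-zero, and
\begin{equation}\label{ineq}
\int\kappa(y,0)\,W^1(x,dy)\le1 .
\end{equation}
It is the weak limit of $w_\varepsilon(x,y)\,dy$ as $\varepsilon\downarrow0$, and it equals $w_0(x,y)\,dy$ if $\sigma>0$ on $[0,x]$. The map $x\mapsto W^1(x,\cdot)$ is weakly continuous on $(0,\infty)$, with masses bounded on bounded sets. Consequently $Z,H\in C[0,\infty)\cap C^1(0,\infty)$, and
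\[
Z'(x)=q\int W^1(x,dy)>0,\qquad H'(x)=1+\int(qy-\mu(y))\,W^1(x,dy).
\]
\end{proposition}

\begin{proof}
Uniqueness follows from Lemma \ref{Luni}. Let $x_n\to x$ in $(0,a]$, and let $\varepsilon_n\ge0$ tend to zero. Suppose that $m_n$ are non-negative measures on $(0,x_n]$, of mass at most $e^{\theta a}/\eta$, with
\[
\int(\varepsilon_nh'+\cL h)\,dm_n=h(x_n),\qquad h\in\cH_a .
\]
Writing this in the form \eqref{vol} shows that $\int_{(s,x_n]}\kappa(y,s)\,m_n(dy)\le1$ for a.e.\ $s\in(0,x_n)$. Letting $s\downarrow0$, Fatou's lemma gives $\int\kappa(y,0)\,m_n(dy)\le1$.

Let $m$ be a weak limit point of $(m_n)$ on $[0,a]$. It is carried by $[0,x]$ and satisfies \eqref{weak}. By lower semicontinuity, $\int\kappa(y,0)\,m(dy)\le1$. By Lemma \ref{Latom}, $m$ has no atom at zero, so it solves \eqref{vol}. By uniqueness, the whole sequence converges to $m$.

The choice $x_n=x$, $\varepsilon_n>0$ and $m_n=w_{\varepsilon_n}(x,y)\,dy$ proves existence, non-negativity, the mass bound, \eqref{ineq} and the limit formula. The choice $\varepsilon_n=0$ and $m_n=W^1(x_n,\cdot)$ then proves continuity. The case $\sigma>0$ is Lemma \ref{Lser} with $\varepsilon=0$. Finally, the zero measure does not solve \eqref{vol}.
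\end{proof}

\subsection{Representation of the expected NPVs}

\begin{theorem}\label{T1}
Suppose that Assumptions \ref{A1}--\ref{A3} hold. For every $a>0$ and $x\in[0,a]$, every double barrier strategy at level $a$ satisfies
\begin{equation}\label{DR}
V_D^a(x)=\frac{Z(x)}{Z'(a)},\qquad V_R^a(x)=\frac{Z(x)}{Z'(a)}H'(a)-H(x).
\end{equation}
Hence
\begin{equation}\label{main}
V^a(x)=\begin{cases}
V^a(0)+\varphi x,&x<0,\\[1mm]
\varphi H(x)+\dfrac{1-\varphi H'(a)}{Z'(a)}\,Z(x),&0\le x\le a,\\[3mm]
V^a(a)+x-a,&x>a.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Let $f\in C^2[0,a]$. Since $f$ is continued affinely, $f(U_t)=f(U_{t-}+\Delta Y_t)+f'(0)\Delta R_t$. It\^o's formula and \eqref{sk} therefore give
\begin{equation}\label{ito}
df(U_t)=\cG f(U_t)\,dt-f'(a)\,dD_t+f'(0)\,dR_t+dM_t^f,
\end{equation}
where $M^f$ is a local martingale and $\cG f$ is bounded on $[0,a]$. Apply this to $e^{-qt}f(U_t)$ and localize. The choice $f(y)=y^2$ shows that $V_D^a(x)<\infty$, and then $f(y)=y$ shows that $V_R^a(x)<\infty$.

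Put $\rho(dy)=\E_x\int_0^\infty e^{-qt}1_{\{U_t\in dy\}}\,dt$. Dominated convergence now removes the localization and yields
\begin{equation}\label{bar}
\int(\cG-q)f\,d\rho=f'(a)V_D^a(x)-f'(0)V_R^a(x)-f(x).
\end{equation}
For $f(y)=y$ this reads
\begin{equation}\label{lin}
V_R^a(x)=V_D^a(x)-x+\int(qy-\mu(y))\,\rho(dy).
\end{equation}

Consider the non-negative measure $m=\rho+W(x,\cdot)$. For $h\in\cH_a$, integrating \eqref{weak} gives $\int\cL h(y)\,W(x,dy)=\bar h(x)$. Adding \eqref{bar} with $f=\bar h$, we get
\[
\int\cL h\,dm=V_D^a(x)\,h(a).
\]
Next, the compensation formula gives
\[
V_R^a(x)\ge\E_x\sum_{t>0}e^{-qt}\Delta R_t=\int K(y,y)\,\rho(dy).
\]
Together with \eqref{lin}, this shows that $\int\kappa(y,0)\,\rho(dy)\le V_D^a(x)-x$. By \eqref{ineq}, $\int\kappa(y,0)\,W(x,dy)\le x$. So Lemma \ref{Latom} applies at the point $a$ with $c=V_D^a(x)$, and $m(\{0\})=0$. Lemma \ref{Luni} now identifies $m$:
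\begin{equation}\label{res}
\rho+W(x,\cdot)=V_D^a(x)\,W^1(a,\cdot).
\end{equation}
Since $\rho$ has mass $1/q$, comparing total masses gives $Z(x)=V_D^a(x)Z'(a)$. Inserting \eqref{res} in \eqref{lin} gives $V_R^a(x)=V_D^a(x)H'(a)-H(x)$. This proves \eqref{DR}. Outside $[0,a]$, formula \eqref{main} only adds the initial lump sum.
\end{proof}

The same kernel determines the whole law of the strategy. For $\beta\ge0$ let
\[
Z_\beta(x)=e^{\beta x}+\int(q-\psi_y(\beta))e^{\beta y}\,W(x,dy).
\]

\begin{proposition}\label{P2}
For $\xi,\beta\ge0$ and $x\in[0,a]$, every double barrier strategy at level $a$ satisfies
\begin{multline}\label{joint}
\E_x\int_0^\infty e^{-qt-\xi D_t-\beta R_t}1_{\{U_t\in dy\}}\,dt\\
=\frac{Z_\beta(x)}{Z_\beta'(a)+\xi Z_\beta(a)}\big[W^1(a,dy)+\xi W(a,dy)\big]-W(x,dy),
\end{multline}
and the denominator is positive. The law of $(U,D,R)$ is unique.
\end{proposition}

\begin{proof}
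Put $\mathcal E_t=e^{-qt-\xi D_t-\beta R_t}$ and $v=\E_x\int_0^\infty\mathcal E_t\,dD_t<\infty$. Let $\tilde\rho$ be the left side of \eqref{joint}. For $h\in\cH_a$, apply \eqref{ito} and integration by parts to $\mathcal E_t\bar h(U_t)$. The terms in $R$ vanish because $\bar h(0)=h(0)=0$. Hence
\[
\int\cL h\,d\tilde\rho=v\,[h(a)+\xi\bar h(a)]-\bar h(x).
\]
As $\tilde\rho\le\rho$ has no atom at zero, Lemma \ref{Luni} gives $\tilde\rho=v[W^1(a,\cdot)+\xi W(a,\cdot)]-W(x,\cdot)$.

It\^o's formula for $\mathcal E_te^{\beta U_t}=e^{\beta x-qt-(\xi+\beta)D_t+\beta Y_t}$ gives
\[
e^{\beta x}=\int(q-\psi_y(\beta))e^{\beta y}\,\tilde\rho(dy)+(\xi+\beta)e^{\beta a}v .
\]
Substituting $\tilde\rho$, we find $Z_\beta(x)=v[Z_\beta'(a)+\xi Z_\beta(a)]$. For $x=0$, where a strategy exists by Lemma \ref{Lex}, the left side equals $1$. So the bracket is positive and \eqref{joint} follows.

These arguments also apply to a random $U_0\in[0,a]$, with functions of $x$ replaced by their expectations. Fix $s\ge0$ and $A\in\mathcal F_s$ with $\mathbb P(A)>0$. Under $\mathbb P(\cdot\mid A)$, the process $(U_{s+t},D_{s+t}-D_s,R_{s+t}-R_s)_{t\ge0}$ is again a double barrier strategy. By \eqref{joint} for all $q,\xi,\beta$, right-continuity and uniqueness of Laplace transforms, its law at each time $t$ is determined by the law of $U_s$ given $A$. Induction determines all finite-dimensional distributions.
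\end{proof}

\begin{remark}\label{Rsharp}
The right side of \eqref{lip} cannot be replaced by $L|y-y'|^p$ for any $p\in(0,1)$. The obstruction is the classical sticky boundary; compare \cite{BL06}.

Take $\mu=1$, $\sigma^2(y)=2y^p$ and $\nu=0$, so that Assumptions \ref{A1} and \ref{A2} hold. The scale density $\exp(-y^{1-p}/(1-p))$ is positive and continuous at zero, and the speed density is integrable there. So the diffusion reflected instantaneously at $0$ and $a$ is a double barrier strategy $(U,D,R)$. Here $R$ is a positive multiple of the local time at zero, and $V_R^a(0)>0$.

Let $\tau$ be the inverse of $t\mapsto t+R_t$. Then $U_{\tau_t}=U_0+t+M_{\tau_t}-D_{\tau_t}$. Since $\sigma(0)=0$, we also have $\langle M\rangle_{\tau_t}=\int_0^t\sigma^2(U_{\tau_s})\,ds$. Thus $(U_\tau,D_\tau,0)$ is another double barrier strategy, and it has $V_R^a(0)=0$. The characteristics no longer determine the value of the injections.
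\end{remark}

\begin{remark}
Models with only upward jumps reduce to ours. The process $a-U$ has downward jumps and characteristics $(-\mu(a-y),\sigma(a-y),\nu(a-y,\cdot))$, and the roles of $D$ and $R$ are exchanged. So \eqref{DR} gives both NPVs whenever these characteristics satisfy Assumptions \ref{A1}--\ref{A3} on $[0,a]$.
\end{remark}

\subsection{Selection of the upper barrier level}

Formula \eqref{main} reduces the comparison of barrier levels to two continuous functions of $a>0$:
\[
G(a)=V^a(0)=\frac{1-\varphi H'(a)}{Z'(a)},\qquad J(a)=V^a(a)-a=\varphi H(a)+G(a)Z(a)-a .
\]
The next result compares double barrier strategies only, and it does not assert that a maximizer exists.

\begin{proposition}
If $a^*>0$ maximizes $G$, then $V^{a^*}(x)\ge V^a(x)$ for all $a>0$ and $x\in[0,a^*]$. A level $a^*>0$ satisfies this inequality for all $a>0$ and all $x\ge0$ if and only if it maximizes both $G$ and $J$.
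\end{proposition}

\begin{proof}
Let $a^*$ maximize $G$, and put $F=\varphi H+G(a^*)Z$. Then $F'\ge\varphi H'+GZ'=1$ on $(0,\infty)$. We have $V^a\le F$ on $[0,a]$, and hence on $[0,\infty)$. Since $F=V^{a^*}$ on $[0,a^*]$, the first claim follows.

In the second claim, necessity follows by taking $x=0$ and $x\ge a\vee a^*$. For sufficiency it remains to treat $x>a^*$, where $V^{a^*}(x)-x=J(a^*)$. Put $u(y)=V^a(y)-y$. If $a\le x$, then $u(x)=J(a)\le J(a^*)$. If $a>x$, then on $[x,a]$ we have $u=J+(G(a)-G)Z$ and $u'=(G(a)-G)Z'$. So $(u/Z)'=-JZ'/Z^2$, and
\[
u(x)=\frac{Z(x)}{Z(a)}J(a)+Z(x)\int_x^a\frac{Z'(y)}{Z(y)^2}J(y)\,dy .
\]
This is an average of values of $J$, so it is at most $J(a^*)$.
\end{proof}

\subsection{Diffusions whose coefficients do not respond to the control}\label{secexo}

In \cite{Zhu22} the controlled surplus is written as $U=X-D+R$, where $X$ is the uncontrolled diffusion. Read literally, this evaluates the coefficients at $X$, and $U$ need not be Markov. The formula obtained there belongs to the model \eqref{dyn}, as Section \ref{secdiff} confirms. The literal model also has a closed form. We derive it by counting interval crossings, an idea taken from \L ochowski's indicatrix theorem for truncated variation \cite{Loc15}. The link between truncated variation and the Skorokhod map is described in \cite{Mil13}.

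Let $X$ be a non-explosive regular diffusion on $\mathbb R$, with hitting times $\tau_y$. Let $\phi_q^\pm$ be its fundamental solutions. Thus $\E_xe^{-q\tau_y}$ equals $\phi_q^+(x)/\phi_q^+(y)$ for $x\le y$, and $\phi_q^-(x)/\phi_q^-(y)$ for $x\ge y$. Put
\[
\Delta_a(y)=\phi_q^+(y+a)\phi_q^-(y)-\phi_q^-(y+a)\phi_q^+(y)>0 .
\]

\begin{theorem}\label{T2}
Let $X_0=x\in[0,a]$, and let $U=X-D+R$ be the Skorokhod reflection of $X$ in $[0,a]$. Then, as identities in $[0,\infty]$,
\begin{align*}
\E_x\int_0^\infty e^{-qt}dD_t&=\phi_q^+(x)\int_0^\infty\frac{\phi_q^-(y)}{\Delta_a(y)}\,dy+\phi_q^-(x)\int_{-\infty}^0\frac{\phi_q^+(y)}{\Delta_a(y)}\,dy,\\
\E_x\int_0^\infty e^{-qt}dR_t&=\phi_q^+(x)\int_0^\infty\frac{\phi_q^-(y+a)}{\Delta_a(y)}\,dy+\phi_q^-(x)\int_{-\infty}^0\frac{\phi_q^+(y+a)}{\Delta_a(y)}\,dy .
\end{align*}
\end{theorem}

\begin{proof}
The process $S=D-R=X-U$ is continuous and starts at zero. Near any time, one of $D$ and $R$ is constant, so $S$ is locally monotone. Fix a path, and exclude $y=0$ and the countably many values that $S$ takes on intervals of constancy. For any other $y$, each visit of $S$ to $y$ is a strict upcrossing or a strict downcrossing. A change of variables on the monotone pieces gives
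\[
\int_0^\infty e^{-qt}dD_t=\int_{\mathbb R}\ \sum_{t:\,S\text{ crosses }y\text{ upwards at }t}e^{-qt}\,dy ,
\]
and likewise for $R$ with downcrossings.

While $S<y$ we have $X<y+a$. At an upcrossing $U=a$, so $X=y+a$. Similarly, $X>y$ while $S>y$, and $X=y$ at a downcrossing. So the crossing times are the alternating hitting times of $y+a$ and $y$ by $X$. The sequence starts with $y+a$ if $y>0$, and with $y$ if $y<0$.

By the strong Markov property, one full cycle has expected discount factor
\[
\frac{\phi_q^+(y)\,\phi_q^-(y+a)}{\phi_q^+(y+a)\,\phi_q^-(y)}=1-\frac{\Delta_a(y)}{\phi_q^+(y+a)\,\phi_q^-(y)} .
\]
For $y>0$ the first term is $\phi_q^+(x)/\phi_q^+(y+a)$. Summing the geometric series, the hits of $y+a$ contribute $\phi_q^+(x)\phi_q^-(y)/\Delta_a(y)$, and the hits of $y$ contribute $\phi_q^+(x)\phi_q^-(y+a)/\Delta_a(y)$.

For $y<0$ the first term is $\phi_q^-(x)/\phi_q^-(y)$. The hits of $y$ contribute $\phi_q^-(x)\phi_q^+(y+a)/\Delta_a(y)$, and those of $y+a$ contribute $\phi_q^-(x)\phi_q^+(y)/\Delta_a(y)$. Tonelli's theorem completes the proof.
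\end{proof}

\begin{remark}
The two models can give different values. Take $\sigma=1$ and $\mu_n(y)=n\min\{(y-a)^+,1\}$. The value $V_D^a$ in \eqref{DR} does not depend on $n$. In the setting of Theorem \ref{T2}, however, $D_t\ge X_t-a$ and $X_t\ge x+B_t$, where $B$ is the driving Brownian motion. The expected discounted dividends are then at least
\[
x-a+\E\int_0^\infty e^{-qt}\mu_n(x+B_t)\,dt,
\]
which tends to infinity with $n$.
\end{remark}

\section{Case study}\label{sec4}

\subsection{Regular diffusions}\label{secdiff}

Let $\nu=0$ and $\sigma>0$. By Lemma \ref{Lser}, $Z$ and $H$ are the $C^2$ solutions of $(\cG-q)f=0$ with $(f(0),f'(0))=(1,0)$ and $(0,1)$, respectively. So $V^a$ is the solution on $[0,a]$ with $f'(0)=\varphi$ and $f'(a)=1$. This solution is unique because $Z'(a)>0$. In terms of the fundamental solutions it is
\[
V^a(x)=\frac{\partial_1W_{(q)}(0,x)-\varphi\,\partial_1W_{(q)}(a,x)}{\partial_1\partial_2W_{(q)}(0,a)},
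\]
where $W_{(q)}(x,y)$ is a positive multiple of $\phi_q^+(x)\phi_q^-(y)-\phi_q^-(x)\phi_q^+(y)$. This is \cite[Theorem 6]{Zhu22}.

\subsection{Spectrally negative L\'evy processes}

Let the characteristics be constant, with exponent $\psi$. Let $W^{(q)}$ be the usual scale function, whose Laplace transform is $1/(\psi(\theta)-q)$. The measure
\[
\tfrac12\sigma^2\delta_0(du)+(K(u)+\mu-qu)\,du
\]
has transform $(\psi(\theta)-q)/\theta^2$. Its convolution with $dW^{(q)}$, including any atom at zero, is therefore Lebesgue measure. By \eqref{vol}, $W^1(x,\cdot)$ is the image of $dW^{(q)}$ on $[0,x)$ under $u\mapsto x-u$. Hence
\[
W(x,dy)=W^{(q)}(x-y)\,dy,\qquad Z'=qW^{(q)},\qquad H'=Z-\mu W^{(q)} .
\]
Formula \eqref{DR} becomes
\[
V_D^a(x)=\frac{Z(x)}{qW^{(q)}(a)},\qquad V_R^a(x)=\frac{Z(a)Z(x)}{qW^{(q)}(a)}-\int_0^xZ(y)\,dy-\frac\mu q ,
\]
which is the result of \cite{APP07}.

\subsection{Stable Ornstein--Uhlenbeck processes with proportional losses}

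Let $\alpha\in(1,2)$ and $\gamma\ge0$. Let $\Pi$ be a measure on $(0,1)$ with $\int v\,\Pi(dv)<\infty$. The surplus is driven by compensated $\alpha$-stable claims, reverts to zero at speed $\gamma$, and loses a fraction $v$ of its value at rate $\Pi(dv)$:
\begin{multline*}
\cG f(y)=\int_0^\infty[f(y-z)-f(y)+zf'(y)]\frac{dz}{\Gamma(-\alpha)z^{1+\alpha}}\\
-\gamma yf'(y)+\int_0^1[f((1-v)y)-f(y)]\,\Pi(dv).
\end{multline*}
There is no Brownian part, the paths have infinite variation, and the jump measure depends on the state when $\Pi\ne0$. Assumptions \ref{A1}--\ref{A3} hold, with the stable part as $\nu_1$. Put $\chi(p)=\gamma p+\int(1-(1-v)^p)\,\Pi(dv)$. We claim that
\begin{align*}
Z(x)&=\sum_{n\ge0}\frac{x^{\alpha n}}{\Gamma(\alpha n+1)}\prod_{k=0}^{n-1}\big(q+\chi(\alpha k)\big),\\
H(x)&=\sum_{n\ge0}\frac{x^{\alpha n+1}}{\Gamma(\alpha n+2)}\prod_{k=0}^{n-1}\big(q+\chi(\alpha k+1)\big).
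\end{align*}
For $\Pi=0$, series of this type occur in Patie's work on exit problems \cite{Pat07}.

Call the two series $Z_*$ and $H_*$. They converge everywhere, since $\chi(p)=O(p)$ and $\alpha>1$. Let $e_p(y)=y^p/\Gamma(p+1)$. The stable part has $K_1(u)=u^{1-\alpha}/\Gamma(2-\alpha)$, so the beta integral gives, on $(0,\infty)$,
\[
\cG e_p=e_{p-\alpha}-\chi(p)e_p\quad(p>1),\qquad\cG e_p=-\chi(p)e_p\quad(p=0,1).
\]
The sums telescope, and $(\cG-q)Z_*=(\cG-q)H_*=0$ on $(0,\infty)$. With $\cL$ given by \eqref{L1}, this means
\[
\cL Z_*'=q,\qquad\cL(H_*'-1)(y)=qy-\mu(y).
\]
The functions $Z_*'$ and $H_*'-1$ vanish at zero and have non-negative, locally integrable derivatives. Integrating \eqref{vol} against these derivatives shows, by Tonelli's theorem, that \eqref{weak} holds for both functions. Proposition \ref{P1} then gives $Z_*'=Z'$ and $H_*'=H'$. The values at zero agree, which proves the claim. Substituting the two series in \eqref{main} gives the expected NPV at every barrier level.

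\begin{thebibliography}{CPRY19}

\bibitem[AGV20]{AGV20}
F.~Avram, D.~Grahovac and C.~Vardar-Acar. The $W,Z$ scale functions kit for first passage problems of spectrally negative L\'evy processes, and applications to control problems. \emph{ESAIM Probab. Stat.}, 24:454--525, 2020.

\bibitem[APP07]{APP07}
F.~Avram, Z.~Palmowski and M.~R. Pistorius. On the optimal dividend problem for a spectrally negative L\'evy process. \emph{Ann. Appl. Probab.}, 17(1):156--180, 2007.

\bibitem[BL06]{BL06}
R.~F. Bass and A.~Lavrentiev. The submartingale problem for a class of degenerate elliptic operators. arXiv:math/0601027, 2006.

\bibitem[CKS11]{CKS11}
T.~Chan, A.~E. Kyprianou and M.~Savov. Smoothness of scale functions for spectrally negative L\'evy processes. \emph{Probab. Theory Related Fields}, 150:691--708, 2011.

\bibitem[CPRY19]{CPRY19}
I.~Czarna, J.-L. P\'erez, T.~Rolski and K.~Yamazaki. Fluctuation theory for level-dependent L\'evy risk processes. \emph{Stochastic Process. Appl.}, 129(12):5406--5449, 2019.

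\bibitem[Fer19]{Fer19}
G.~Ferrari. On a class of singular stochastic control problems for reflected diffusions. \emph{J. Math. Anal. Appl.}, 473(2):952--979, 2019.

\bibitem[HW87]{HW87}
J.~M. Harrison and R.~J. Williams. Brownian models of open queueing networks with homogeneous customer populations. \emph{Stochastics}, 22:77--115, 1987.

\bibitem[JS03]{JS03}
J.~Jacod and A.~N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}. Second edition, Springer, 2003.

\bibitem[KLRS07]{KLRS07}
\L.~Kruk, J.~Lehoczky, K.~Ramanan and S.~Shreve. An explicit formula for the Skorokhod map on $[0,a]$. \emph{Ann. Probab.}, 35(5):1740--1768, 2007.

\bibitem[Loc15]{Loc15}
R.~M. \L ochowski. On a generalisation of the Banach indicatrix theorem. arXiv:1503.01746, 2015.

\bibitem[Mil13]{Mil13}
P.~Mi\l o\'s. Exact representation of truncated variation of Brownian motion. arXiv:1311.2415, 2013.

\bibitem[Nob20]{Nob20}
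K.~Noba. Generalized scale functions of standard processes with no positive jumps. \emph{Electron. Commun. Probab.}, 25, paper no.~8, 2020.

\bibitem[Nob23]{Nob23}
K.~Noba. Scale functions of space-time changed processes with no positive jumps. arXiv:2309.09153, 2023.

\bibitem[NP26]{NP26}
K.~Noba and J.-L. P\'erez. Fluctuation theory for spectrally negative L\'evy processes killed by additive functionals. arXiv:2604.19924, 2026.

\bibitem[Pat07]{Pat07}
P.~Patie. Two-sided exit problem for a spectrally negative $\alpha$-stable Ornstein--Uhlenbeck process and the Wright's generalized hypergeometric functions. \emph{Electron. Commun. Probab.}, 12:146--160, 2007.

\bibitem[SLG84]{SLG84}
S.~E. Shreve, J.~P. Lehoczky and D.~P. Gaver. Optimal consumption for general diffusions with absorbing and reflecting barriers. \emph{SIAM J. Control Optim.}, 22(1):55--75, 1984.

\bibitem[YW12]{YW12}
C.~Yin and H.~Wang. The first passage time and the dividend value function for one-dimensional diffusion processes between two reflecting barriers. \emph{Int. J. Stoch. Anal.}, 2012.

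\bibitem[Zhu22]{Zhu22}
C.~Zhu. On the closed-form expected NPVs of double barrier strategies for regular diffusions. arXiv:2206.08922, 2022.

\end{thebibliography}
\end{document}
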